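\documentclass[12pt, leqno]{amsart}
\usepackage{amssymb, amsfonts, amsthm}

\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\begin{document}

\title[Cubic lower bounds for determinants and Pfaffians]{Cubic lower bounds for homogeneous skew circuits computing determinants and Pfaffians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.}
The division-free algorithms of Bird for the determinant and of Prze\'zdziecki for the Pfaffian, run with the ordinary matrix product, form only homogeneous polynomials and multiply them only by constants and by entries of the input. We prove that, over any field, every algorithm with these two properties needs at least $n^3/192$ multiplications by entries to compute an $n\times n$ determinant or a $2n\times 2n$ Pfaffian. In particular, homogeneous algebraic branching programs for these polynomials contain $\Omega(n^3)$ occurrences of variables.

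We also treat homogeneous algorithms which may multiply by arbitrary linear forms in the entries and which compute all coefficients of the characteristic polynomial, or of its Pfaffian analogue. The least number of linearly independent intermediate results that have to be multiplied is $\frac13n^3+O(n^2)$ and $\frac23n^3+O(n^2)$, respectively. Bird's algorithm attains the first value, and Prze\'zdziecki's attains the second once its redundant rows are omitted.

\vspace{7pt}
{\bf Mathematics Subject Classification.} 15A15, 68Q17.

\vspace{7pt}
{\bf Keywords.}
Determinant,
Pfaffian,
Division-free algorithms,
Algebraic branching programs,
Lower bounds,
Characteristic polynomial.

\vspace{15pt}

\section{Introduction}
\label{section-introduction}

For a square matrix $X=[x_{ij}]$, write $\mu(X)$ for the upper triangular matrix which agrees with $X$ above the diagonal and has $-\sum_{k>i}x_{kk}$ in position $(i,i)$. An $n\times n$ matrix $A$ gives rise to the sequence
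$$
  F^1_A=A,\qquad F^{p+1}_A=\mu(F^p_A)A,
$$
and two skew-symmetric $2n\times 2n$ matrices $A$, $B$ (always with zero diagonal) give rise to
$$
  F^{1,0}_{AB}=A,\qquad
  F^{p,p}_{AB}=\mu(F^{p,p-1}_{AB})B,\qquad
  F^{p+1,p}_{AB}=\mu(F^{p,p}_{AB})A.
$$

\begin{theorem}[Bird \cite{bird}, Prze\'zdziecki \cite{prz}]
\label{theorem-known}
  The $(1,1)$ entries of $F^n_A$ and $F^{n,n}_{AB}$ are $(-1)^{n-1}\det A$ and $-\pf A\cdot\pf B$, respectively.
\end{theorem}

When $B$ is constant, each iteration alternates a fixed linear map with multiplication by the input. We ask how much could be saved by any other iteration of this kind.

Let $K$ be a field and regard the entries of $A=[a_{ij}]$ as indeterminates. A {\em homogeneous program} is a finite sequence of homogeneous polynomials, each with a declared degree. It starts with $1$, and every later member is either
\begin{itemize}
  \item[(i)] a $K$-linear combination of earlier members of the same degree, or
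  \item[(ii)] a product $a_{ij}u$, where $u$ is an earlier member.
\end{itemize}
The program {\em computes} each of its members. A step (ii) whose result has degree $p$ is a {\em multiplication of degree $p$}. Steps (i) are not counted. No symmetry or multilinearity is assumed, and the linear maps may change from one degree to the next.

These programs are the homogeneous skew circuits. A homogeneous algebraic branching program with $s$ occurrences of variables in its edge labels yields one with at most $s$ multiplications. With the ordinary matrix product and constant $B$, the two iterations above are homogeneous programs with $O(n^4)$ multiplications. The constructions of Mahajan and Vinay \cite{mv}, Mahajan, Subramanya and Vinay \cite{msv} and Ikenmeyer \cite{ikenmeyer} belong to the same class; see also Rote \cite{rote}. In characteristic zero, so do the Faddeev--LeVerrier algorithm and B\"ar's version of it for Pfaffians \cite{bar}. Our main result is

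\begin{theorem}\label{theorem-main}
  Over any field, a homogeneous program which computes the $n\times n$ determinant or the $2n\times 2n$ Pfaffian has at least
  $$
    \tfrac1{16}\min(p,\,n+1-p)^2
  $$
  multiplications of degree $p$, for each $p\in[1..n]$. It therefore has at least $n^3/192$ multiplications in total.
\end{theorem}

Thus an average entry of the matrix has to be used $\Omega(n)$ times. In contrast, Villard \cite{villard} has recently computed the determinant with $O(n^\omega)$ ring operations and no divisions, for every feasible exponent $\omega>2$ of matrix multiplication. His algorithm multiplies intermediate results by each other, and Theorem \ref{theorem-main} shows that no homogeneous program comes close to it.

We know of no published lower bound of order $n^{2+\delta}$, $\delta>0$, for the determinant or the Pfaffian in this model. Kalorkoti \cite{kalorkoti} proved a cubic bound for formulas, where intermediate results cannot be reused. Ikenmeyer and Landsberg \cite{il} showed that a regular determinantal expression for the determinant cannot use every variable just once. Hrube\v{s} and Joglekar \cite{hj} proved that determinantal representations of the permanent contain $\Omega(n^{5/2}/\log n)$ occurrences of variables. Their result, like the recent bounds for power sums \cite{sheshadri, kv} and for the permanent \cite{openai}, measures the cost of expressing a polynomial as a determinant, and for the determinant itself that cost is trivial.

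Fast matrix multiplication is not covered by Theorem \ref{theorem-main}, because it multiplies by linear combinations of the entries. Let us therefore speak of a {\em homogeneous program with linear multipliers} if in (ii) we allow products $\ell u$, where $\ell$ is any linear form in the entries of $A$. Let $r_p$ be the dimension of the span of those members $u$ of degree $p$ which occur in such products. This number is at most the number of multiplications of degree $p+1$. For a branching program it is at most the number of vertices in layer $p$. When all coefficients of the characteristic polynomial are required, the two iterations turn out to be optimal in this measure, including the leading constant.

\begin{theorem}\label{theorem-characteristic}
  Over any field, the minimum of $r_1+\cdots+r_{n-1}$ over the homogeneous programs with linear multipliers which compute all coefficients of $\det(\lambda I-A)$ is $\frac13n^3+O(n^2)$. For all coefficients of $\pf(\lambda B-A)$, where $B$ is a constant invertible skew-symmetric $2n\times2n$ matrix, the minimum is $\frac23n^3+O(n^2)$.
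\end{theorem}

Section \ref{section-characteristic} gives bounds for each $r_p$ separately. It also shows that in characteristic zero a single coefficient already forces $\sum r_p=\Omega(n^3)$. For the determinant or the Pfaffian alone we do not prove a cubic bound on $\sum r_p$, and we do not close the gap between $n^3$ and $n^4$ multiplications in Theorem \ref{theorem-main}.

\section{Proof of Theorem \ref{theorem-main}}
\label{section-proof}

Two ingredients come from earlier work. Cutting a program at one degree, and lowering the degree of the output by fixing the values at the cut, is the method of Kumar \cite{kumar} and of Chatterjee, Kumar, She and Volk \cite{cksv}. Splitting the entries into $n$ cyclic diagonals is taken from Kalorkoti \cite{kalorkoti}. The arguments of \cite{kumar, cksv} end by estimating the codimension of a singular locus, which is only $4$ for the determinant and $6$ for the Pfaffian. Lemma \ref{lemma-path} below replaces that step.

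We deduce the theorem from the following statement about a single identity. The polynomials in it need not be homogeneous.

\begin{proposition}\label{proposition-cut}
  Let $A$ be the generic $n\times n$ matrix and let $1\le D<n$. Suppose that
  \begin{equation}\label{equation-cut}
    \det A=\sum_{\nu=1}^{s}a_{e(\nu)}\,f_\nu(A)\,g_\nu(A),
  \end{equation}
  where the $e(\nu)$ are positions in the matrix, possibly repeated, and the $f_\nu$, $g_\nu$ are polynomials of degree at most $D$. Then $s\ge(n-D)^2/16$.
\end{proposition}

{\bf Proof that Proposition \ref{proposition-cut} implies Theorem \ref{theorem-main}}. We have
\begin{equation}\label{equation-bipartite}
  \pf\begin{bmatrix}0&X\\-X^T&0\end{bmatrix}=\pm\det X .
\end{equation}
Under this substitution every multiplication by an entry either gives zero or becomes, up to sign, a multiplication of the same degree by an entry of $X$. So it suffices to treat the determinant. The case $n=1$ is trivial; let $n\ge2$.

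Fix $p\in[1..n]$ and let $a_{e(\nu)}f_\nu$, $\nu\in[1..s]$, be the multiplications of degree $p$. By induction along the program, every member of degree $q\ge p$ has the form $\sum_\nu a_{e(\nu)}f_\nu g_\nu$ with $g_\nu$ homogeneous of degree $q-p$. This gives (\ref{equation-cut}) with $D=\max(p-1,n-p)$, and $n-D=\min(p,n+1-p)$. Finally,
$$
  \sum_{p=1}^n\min(p,n+1-p)^2\ \ge\ \int_0^n\min(x,n-x)^2\,dx=\frac{n^3}{12}.
$$

\medskip

From now on we assume, as we may, that $K$ is algebraically closed. We use two standard facts on dimension \cite[Chapter I, \S6]{shafarevich}.
\begin{itemize}
  \item[(D1)] Every component of the zero set of $m$ regular functions on an irreducible affine variety has codimension at most $m$.
  \item[(D2)] If $W'\to W$ is a surjective morphism of irreducible varieties, then every fibre has dimension at least $\dim W'-\dim W$.
\end{itemize}

The next lemma says that a few polynomial equations, whatever their degrees, cannot prevent a nilpotent matrix from tending to infinity at full speed along every edge of a long path. The path is not prescribed. It is found one vertex at a time.

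\begin{lemma}\label{lemma-path}
  Let $h_1,\ldots,h_m$ be polynomials in the entries of an $n\times n$ matrix, all vanishing at the zero matrix. Let $G$ be a directed graph without loops on a subset of $[1..n]$ in which every vertex has at least $m+D$ out-neighbours, and let $j_0$ be a vertex of $G$.

  Then for each $k\in[0..D]$ there exist an irreducible affine variety $W$, a point $w\in W$, a nonzero regular function $\varepsilon$ on $W$ with $\varepsilon(w)=0$, an $n\times n$ matrix $V=[v_{ij}]$ of regular functions on $W$, and vertices $j_1,\ldots,j_k$ of $G$, such that $j_0,\ldots,j_k$ are distinct and
  \begin{itemize}
    \item[(a)] $v_{ij}=0$ unless $(i,j)$ is an edge of $G$ and, for some $t<k$, we have $i=j_t$ and $j\notin\{j_0,\ldots,j_t\}$;
    \item[(b)] $v_{j_tj_{t+1}}(w)\ne0$ for all $t<k$;
    \item[(c)] $h_1(V/\varepsilon)=\cdots=h_m(V/\varepsilon)=0$ in the function field $K(W)$.
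  \end{itemize}
\end{lemma}

\begin{proof}
For $k=0$ take the affine line $W$ with coordinate $\varepsilon$, the point $w=0$ and the matrix $V=0$.

Suppose that the data are given for some $k<D$. By (a), row $j_k$ of $V$ is zero. The vertex $j_k$ has at least $m+D-k\ge m+1$ out-neighbours outside $\{j_0,\ldots,j_k\}$. Choose a set $N$ of exactly $m+1$ of them. For $u=(u_j)_{j\in N}\in K^N$, let $V'$ be the matrix obtained from $V$ by putting $u_j$ in position $(j_k,j)$ for each $j\in N$. The functions
$$
  H_i=\varepsilon^{\,q}\,h_i(V'/\varepsilon),\qquad i\in[1..m],
$$
where $q$ bounds the degrees of the $h_i$, are regular on $W\times K^N$. By (c) they vanish on the irreducible set $W\times\{0\}$.

Let $W'$ be a component of their common zero set which contains $W\times\{0\}$. By (D1),
$$
  \dim W'\ \ge\ \dim W+(m+1)-m\ =\ \dim W+1 .
$$
The projection $W'\to W$ is surjective, so by (D2) its fibre over $w$ has positive dimension. This fibre therefore contains a point $w'=(w,u)$ with $u\ne0$. Choose $j_{k+1}\in N$ with $u_{j_{k+1}}\ne0$.

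The pullback of $\varepsilon$ to $W'$ vanishes at $w'$, and it is not the zero function because $W'\to W$ is surjective. Hence $H_i=0$ on $W'$ implies $h_i(V'/\varepsilon)=0$ in $K(W')$. Conditions (a) and (b) for $k+1$ hold by construction. Thus $W'$, $w'$, $\varepsilon$, $V'$ and $j_1,\ldots,j_{k+1}$ are as required.
\end{proof}

{\bf Proof of Proposition \ref{proposition-cut}}. Put $\rho=\sqrt s>0$ and suppose, for a contradiction, that
\begin{equation}\label{equation-assumption}
  n-D>4\rho .
\end{equation}
We say that the $\nu$-th term of (\ref{equation-cut}) {\em lies} at the position $e(\nu)$.

We first choose a graph and a set of equations. The $n$ cyclic diagonals partition the positions, and a cyclic shift of the columns changes $\det A$ at most by a sign, which can be absorbed in the $f_\nu$. So we may assume that at most $s/n<\rho/4$ terms lie on the main diagonal.

Let $\Omega$ be the set of those $i$ for which at most $\rho$ terms lie in row $i$. Since there are $\rho^2$ terms, $|\Omega|\ge n-\rho>3\rho$. Hence there is $j_0\in\Omega$ such that fewer than $\rho/3$ terms lie in column $j_0$.

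Call a term {\em active} if it lies on the main diagonal or in column $j_0$. There are fewer than $\rho$ active terms. Let $h_1,\ldots,h_m$ be the polynomials
\begin{equation}\label{equation-frozen}
  f_\nu(I+X)-f_\nu(I),\qquad g_\nu(I+X)-g_\nu(I)\qquad(\nu\mbox{ active})
\end{equation}
in the entries of $X$. They vanish at $X=0$, and $m\le2\rho$.

Let $G$ be the directed graph on $\Omega$ whose edges are the off-diagonal positions in $\Omega\times\Omega$ at which no term lies. By (\ref{equation-assumption}), the number of out-neighbours of each vertex is at least
$$
  |\Omega|-1-\rho\ \ge\ n-2\rho-1\ >\ D+m-1 .
$$
Being an integer, it is at least $D+m$. We apply Lemma \ref{lemma-path} with $k=D$ and set $X=V/\varepsilon$, a matrix over $K(W)$. Let $\partial$ denote the partial derivative with respect to the entry $a_{j_Dj_0}$. We evaluate $\partial\det$ at $I+X$ in two ways.

Differentiating (\ref{equation-cut}) gives
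$$
  \partial\det A=
  \sum_{\nu:\ e(\nu)=(j_D,j_0)}f_\nu g_\nu
  \ +\ \sum_{\nu=1}^s a_{e(\nu)}\,(f_\nu\,\partial g_\nu+g_\nu\,\partial f_\nu).
$$
Substitute $A=I+X$. The terms in the first sum lie in column $j_0$, so they are active. In the second sum, (a) shows that $a_{e(\nu)}$ becomes $1$ if $e(\nu)$ is on the diagonal and $0$ otherwise, since $e(\nu)$ is not an edge of $G$. Thus only active terms remain. For these, (c) and (\ref{equation-frozen}) allow us to replace the undifferentiated factors $f_\nu$ and $g_\nu$ by the constants $f_\nu(I)$ and $g_\nu(I)$. Consequently
\begin{equation}\label{equation-low}
  (\partial\det)(I+X)=R(X)
\end{equation}
for a polynomial $R$ over $K$ of degree at most $D-1$.

On the other hand, by (a) the matrix $X$ is strictly upper triangular with respect to any ordering of the indices which begins with $j_0,\ldots,j_D$. So $\det(I+X)=1$, and the cofactor formula for the inverse gives
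\begin{equation}\label{equation-high}
  (\partial\det)(I+X)=\big((I+X)^{-1}\big)_{j_0j_D}
  =\sum_{k\ge0}(-1)^k\varepsilon^{-k}(V^k)_{j_0j_D}.
\end{equation}
Again by (a), a walk from $j_0$ to $j_D$ along nonzero entries of $V$ visits a subsequence of $j_0,\ldots,j_D$. Hence the terms of (\ref{equation-high}) with $k>D$ vanish, and
$$
  (V^D)_{j_0j_D}=v_{j_0j_1}v_{j_1j_2}\cdots v_{j_{D-1}j_D}.
$$

Multiply the right hand sides of (\ref{equation-low}) and (\ref{equation-high}) by $\varepsilon^D$. We obtain two regular functions on $W$ which are equal in $K(W)$, and therefore equal at the point $w$. The first is a multiple of $\varepsilon$, so it vanishes at $w$. The value of the second at $w$ is
$$
  (-1)^D\,v_{j_0j_1}(w)\cdots v_{j_{D-1}j_D}(w),
$$
which is nonzero by (b). This contradiction proves the proposition, and with it Theorem \ref{theorem-main}. \qed

\begin{remark}
  Homogeneity can be relaxed at a proportional cost. Allow arbitrary linear combinations in (i). Define the {\em formal degree} to be $0$ for the initial member, the maximum of the formal degrees of the operands in (i), and one more than that of $u$ in (ii). If the determinant or the Pfaffian is computed with formal degree at most $n+j$, then there are at least $n^3/(192(j+1))$ multiplications.

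  Indeed, replace each member of formal degree $\delta$ by its homogeneous components of degrees $\delta-j,\ldots,\delta$. These are obtained from the retained components of the operands, with at most $j+1$ multiplications for each original one. The result is a homogeneous program which still computes the output.
\end{remark}

\section{The two characteristic polynomials}
\label{section-characteristic}

Throughout this section programs are homogeneous and have linear multipliers. We write $c_d$ for the coefficient of $\lambda^{n-d}$ in $\det(\lambda I-A)$ or in $\pf(\lambda B-A)$, and $E_{ij}$ for the matrix units.

The lower bounds start from the following observation. If a program computes $c_{p+1}$, then
$$
  c_{p+1}=\ell_1u_1+\cdots+\ell_{r_p}u_{r_p}
$$
with linear forms $\ell_i$. Hence, over the algebraic closure of $K$, the polynomial $c_{p+1}$ vanishes on a linear subspace of codimension at most $r_p$. This link between layers and linear subspaces is used by Gesmundo, Ghosal, Ikenmeyer and Lysikov \cite{ggil}.

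The subspaces of a given dimension on which $c_{p+1}$ vanishes form a closed subset of a Grassmannian. By Borel's fixed point theorem \cite[Theorem 10.4]{borel}, a connected solvable group acting on a nonempty projective variety has a fixed point. So we may take the subspace to be stable under any given connected solvable group which preserves $c_{p+1}$. Draisma, Kraft and Kuttler \cite{dkk} study spaces of nilpotent matrices in this way.

\begin{lemma}\label{lemma-borel}
  Let $K$ be algebraically closed and $2\le d\le n$. Let $L$ be a linear space of $n\times n$ matrices, stable under conjugation by invertible upper triangular matrices, on which the coefficient $c_d$ of the characteristic polynomial vanishes. Then $E_{ij}\notin L$ for at least $\binom{n-1}2-\binom{d-1}2$ pairs $i>j$.
\end{lemma}

\begin{proof}
Stability under the diagonal matrices implies that $L$ is spanned by diagonal matrices and matrix units. Call an interval $[j..i]$, $j<i$, {\em admissible} if $E_{ij}\in L$.

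If $i>j+1$, conjugation by $I+E_{i-1,i}$ and by $I+E_{j,j+1}$ takes $E_{ij}$ to $E_{ij}+E_{i-1,j}$ and to $E_{ij}-E_{i,j+1}$, respectively. Hence every subinterval of an admissible interval, with at least two elements, is admissible. Conjugation by $I+E_{k,k+1}$ takes $E_{k+1,k}$ to a matrix with $-1$ in position $(k,k+1)$, so $E_{k+1,k}\in L$ implies $E_{k,k+1}\in L$. Thus for each admissible interval $[j..i]$ the space $L$ contains the cyclic matrix
$$
  E_{j,j+1}+\cdots+E_{i-1,i}+E_{ij}.
$$
It follows that no family of disjoint admissible intervals has exactly $d$ elements in total, since the sum of its cyclic matrices would have $c_d=\pm1$.

Let $U$ be the union of the admissible intervals with at least three elements. Merging those which overlap, we partition $U$ into intervals of lengths at least $3$. In each part, any two consecutive elements form an admissible interval, and so do the first three. A part of length $b$ therefore contains disjoint admissible intervals of any total length in $\{0,2,3,\ldots,b\}$. For $b,b'\ge3$ we have
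$$
  \{0,2,3,\ldots,b\}+\{0,2,3,\ldots,b'\}=\{0,2,3,\ldots,b+b'\},
$$
so every total length from $2$ to $|U|$ occurs. Hence $|U|\le d-1$.

There are thus at most $\binom{d-1}2$ admissible intervals with three or more elements, and at most $n-1$ with two. Subtracting these numbers from $\binom n2$ gives the claim.
\end{proof}

\begin{proposition}\label{proposition-det}
  Let $1\le p<n$. A program which computes the coefficient $c_{p+1}$ of $\det(\lambda I-A)$ has
  $$
    r_p\ge\binom{n-1}2-\binom p2 .
  $$
  Bird's iteration computes all the coefficients with $r_p\le\binom{n+1}2-\binom{p+1}2$.
\end{proposition}

\begin{proof}
As explained above, $c_{p+1}$ vanishes on a subspace $L$ of codimension at most $r_p$ which is stable under the upper triangular group. Since $L$ is spanned by diagonal matrices and matrix units, each missing $E_{ij}$ with $i>j$ contributes $1$ to its codimension. Lemma \ref{lemma-borel} gives the lower bound.

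For the upper bound, $c_p=-\tr F^p_A$ by \cite[Proposition 3.1]{prz}. By \cite[Equation (1)]{bird}, the $(i,j)$ entry of $F^p_A$ is, up to sign, the sum of the minors of $A$ with rows $i\alpha$ and columns $j\alpha$, where $\alpha$ runs over the increasing words of length $p-1$ in $[i+1..n]$. For $j>i$ such a minor is zero unless $\alpha$ avoids $j$, which requires $i\le n-p$. The diagonal entries vanish for $i>n-p+1$. So the last $p$ rows of the triangular matrix $\mu(F^p_A)$ are zero, and at most $\binom{n+1}2-\binom{p+1}2$ of its entries remain to be multiplied.
\end{proof}

Any two invertible skew-symmetric matrices of the same size are congruent over $K$, and
$$
  \pf(\lambda\,gBg^T-gAg^T)=\det g\cdot\pf(\lambda B-A).
$$
An invertible linear change of variables does not affect the numbers $r_p$, so the choice of $B$ is immaterial. Let $B_0$ be the block diagonal matrix with $n$ blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

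\begin{proposition}\label{proposition-pf}
  Let $1\le p<n$ and let $B$ be constant and invertible. A program which computes the coefficient $c_{p+1}$ of $\pf(\lambda B-A)$ has
  $$
    r_p\ge(n-1)(n-2)-p(p-1).
  $$
  For $B=B_0$, Prze\'zdziecki's iteration, restricted to the rows with odd indices, computes all the coefficients with $r_p\le n^2-p^2$.
\end{proposition}

\begin{proof}
For the lower bound let $K$ be algebraically closed and write
$$
  B=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad
  A=\begin{bmatrix}P&X\\-X^T&Q\end{bmatrix}.
$$
We abbreviate the second matrix to $(P,X,Q)$. The matrices
$$
  g=\begin{bmatrix}T&0\\0&(T^T)^{-1}\end{bmatrix}
    \begin{bmatrix}I&S\\0&I\end{bmatrix},
$$
with $T$ invertible upper triangular and $S$ symmetric, form a connected solvable group. They satisfy $gBg^T=B$ and $\det g=1$, so $A\mapsto gAg^T$ preserves $c_{p+1}$. Let $L$ be a stable subspace of codimension at most $r_p$ on which $c_{p+1}$ vanishes.

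By (\ref{equation-bipartite}), the space $\{X\mid(0,X,0)\in L\}$ satisfies the assumptions of Lemma \ref{lemma-borel} with $d=p+1$. Hence $(0,E_{ij},0)\notin L$ for at least $\binom{n-1}2-\binom p2$ pairs $i>j$. The element with $T=I$ and $S=E_{ii}$ acts by
$$
  (0,0,E_{ij}-E_{ji})\longmapsto(0,E_{ij},E_{ij}-E_{ji}),
$$
so $(0,0,E_{ij}-E_{ji})\notin L$ for the same pairs. All these missing matrices span distinct one-dimensional weight spaces of the diagonal matrices in the group. The codimension of $L$ is therefore at least $2\binom{n-1}2-2\binom p2$, as claimed.

For the upper bound we use \cite[Equation (2.3)]{prz}, by which the $(i,j)$ entry of $F^{p,p}_{AB_0}$ is
$$
  \sum_\alpha\pf A[i\alpha]\cdot\pf B_0[\alpha j].
$$
Here $\alpha$ runs over the increasing words of length $2p-1$ in $[i+1..2n]$, and $A[\gamma]$ is the submatrix with rows and columns listed by $\gamma$. The Pfaffian $\pf B_0[\gamma]$ is zero unless the letters of $\gamma$ are distinct and form a union of pairs $\{2h-1,2h\}$. It is $1$ if they do and $\gamma$ is increasing. Summing over the increasing words $\gamma$ which consist of $p$ pairs, we get
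$$
  c_p=(-1)^p\sum_\gamma\pf A[\gamma]=(-1)^{p+1}\tr F^{p,p}_{AB_0}.
$$

In the iteration, a row affects other rows only through its diagonal entry. The diagonal of $F^{p,p-1}_{AB_0}$ is zero by \cite[Equation (2.2)]{prz}. The diagonal entries of $F^{p,p}_{AB_0}$ with even index $i$ are zero because $i-1$ does not occur in $\alpha$. So the even rows can be omitted.

Row $2h-1$ of $\mu(F^{p,p}_{AB_0})$ vanishes unless at least $p$ pairs follow the $h$-th one, that is, unless $h\le n-p$. Its nonzero entries lie on the diagonal or in the columns $j>2h$. Hence
$$
  r_p\le\sum_{h=1}^{n-p}\big(2(n-h)+1\big)=n^2-p^2 .
$$
\end{proof}

Summing the bounds of Propositions \ref{proposition-det} and \ref{proposition-pf} over $p$ proves Theorem \ref{theorem-characteristic}.

The lower bounds above use a different coefficient for each degree. In characteristic zero, one even coefficient controls all the odd degrees below it.

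\begin{proposition}\label{proposition-single}
  Let $K$ have characteristic zero and let $d$ be even, $2\le d\le n$. A program which computes the single coefficient $c_d$ of $\det(\lambda I-A)$, or of $\pf(\lambda B-A)$ with $B$ constant and invertible, has
  $$
    r_p\ge\frac12\binom{n-d+2}2\qquad\mbox{for every odd }p<d.
  $$
  For $d=2\lfloor n/4\rfloor$ the least possible value of $\sum r_p$ is therefore $\Theta(n^3)$.
\end{proposition}

\begin{proof}
By a change of $B$ and (\ref{equation-bipartite}), it suffices to consider $\det(\lambda I-A)$. The program involves finitely many constants, so we may assume that $K=\mathbb C$. The polynomial $c_d$ belongs to the ideal generated by $r=r_p$ forms $u_1,\ldots,u_r$ of degree $p$.

If $A$ is real and skew-symmetric, then $c_d(A)$ is the sum of the squares of the Pfaffians of its principal $d\times d$ submatrices. It is positive unless the rank of $A$ is at most $d-2$. The complex skew-symmetric matrices of rank at most $d-2$ form a cone of codimension $m=\binom{n-d+2}2$. A general $m$-dimensional subspace meets this cone only at $0$. Such a subspace can be chosen to be defined over $\mathbb R$, since real points are Zariski dense in the Grassmannian.

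On the real unit sphere $S^{m-1}$ of this subspace $c_d$ has no zero. Hence $(u_1,\ldots,u_r)$ is a continuous odd map $S^{m-1}\to\mathbb R^{2r}$ without zeros. The Borsuk--Ulam theorem gives $2r\ge m$. The matching upper bound of order $n^3$ is contained in Propositions \ref{proposition-det} and \ref{proposition-pf}.
\end{proof}

\end{document}
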